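# Dynamic High-Dimensional Facility Location with Two Reassignments per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider facility location with non-uniform opening costs in $\mathbb R^d$, where $m$ facilities are fixed and clients arrive and leave. For every sufficiently large constant $\gamma$, we maintain a $\gamma$-approximate solution in $\mathrm{poly}(d)\cdot m^{O(1/\gamma^2)}$ worst-case update time, and we reassign at most two clients per update. For $n$ clients, the best previous bounds were $\mathrm{poly}(d)\cdot(m+n)^{O(1/\gamma)}$ update time and $O(\log m)$ recourse, both amortized (Bhattacharya, Costa, Lattanzi, Łącki and Parotsidis, ICML 2026). Our algorithm uses randomness only in an almost-linear-time preprocessing phase, and with high probability it is then correct on all update sequences. In general metrics, the same method gives a deterministic constant approximation with two reassignments and $O(m)$ worst-case time per update.

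## 1. Introduction

Facility location asks for a set of centers that balances the price of opening them against the distances from the data to its centers. It is a basic model for both clustering and the placement of services, and in both uses the data change over time. This has led to online algorithms (Meyerson, 2001; Fotakis, 2008), and then to dynamic algorithms, which may revise their decisions (Cohen-Addad et al., 2019; Guo et al., 2020; Bhattacharya et al., 2022; 2024).

A dynamic algorithm should keep a cheap solution, update it quickly, and change it little. Bhattacharya et al. (2026) recently achieved all three goals for non-uniform opening costs in high-dimensional Euclidean space. Their theorem leaves three gaps. Its time exponent is $O(1/\gamma)$, whereas nearest neighbor search admits $O(1/\gamma^2)$. Its recourse grows with the instance. Finally, its bounds are amortized, so one update may be slow and may move many clients. We close the three gaps simultaneously.

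**Problem Definition.** We are given a set $F\subseteq\mathbb R^d$ of $m$ facilities with opening costs $f_i>0$. The set $D$ of clients starts empty, and each *update* inserts or deletes one client. We write $n=|D|$ and treat every insertion as a new client. A solution opens some facilities and assigns each client $j$ to an open facility $\sigma(j)$. Its cost is the total opening cost plus the connection cost $\sum_{j\in D}\mathrm{dist}(j,\sigma(j))$.

The solution must be stored explicitly. The *recourse* of an update is the number of reassignments of clients plus the number of facility openings and closings.

As in Bhattacharya et al. (2026), opening costs and client–facility distances lie between $1/\mathrm{poly}(m)$ and $\mathrm{poly}(m)$. After scaling, we have $1\le \mathrm{dist}(i,j)\le\Delta$ and $f_i\le\Delta$ for all $i\in F$ and $j\in D$, where $\Delta=\mathrm{poly}(m)$ is known. Arithmetic on reals takes unit time.

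**Our Result.**

**Theorem 1.1.** *For every sufficiently large constant $\gamma$, there is an algorithm for dynamic facility location in $\mathbb R^d$ that maintains a $\gamma$-approximate solution after $\mathrm{poly}(d)\cdot m^{1+o(1)}$ preprocessing time. Every update takes $\mathrm{poly}(d)\cdot m^{O(1/\gamma^2)}$ time, reassigns at most two clients, and opens or closes at most five facilities. Only the preprocessing is randomized. With high probability, the guarantees hold for all update sequences simultaneously.*

Here "high probability" means $1-m^{-c}$ for any desired constant $c$. The constant in the exponent $O(1/\gamma^2)$ is absolute.

| Ratio $\gamma$ | Update time | Recourse | Type of bound |
|---|---|---|---|
| Bhattacharya et al. (2026) | $\mathrm{poly}(d)\,(m+n)^{O(1/\gamma)}$ | $O(\log m)$ | amortized |
| Theorem 1.1 | $\mathrm{poly}(d)\,m^{O(1/\gamma^2)}$ | 2 clients, 5 facilities | worst case |

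**Remarks.** Since the guarantees cover all sequences, the adversary may be adaptive, may see the random bits, and may continue for arbitrarily long.

If all opening costs equal $1$, then inserting a single client returns a $2\gamma$-approximate nearest neighbor in $F$. For $c$-approximate near neighbors in almost-linear space, Andoni et al. (2017) obtain query exponent $2/c^2-1/c^4$ and prove it optimal in a model that captures hashing methods. Our exponent has the same order.

The number of reassignments is within a factor of two of the best possible. For any fixed $p$, an algorithm that makes fewer than $p$ reassignments in every $p$ consecutive updates has unbounded ratio, even on a line (Proposition D.1).

Euclidean geometry enters through only one data structure. Replacing it gives the following result, proved in Section D.

**Corollary 1.2.** *In any metric space and for any integer $h\ge1$, there is a deterministic $O(h)$-approximate algorithm with polynomial preprocessing time and the recourse of Theorem 1.1. Its worst-case update time is $O(h^2m^{2/h}\log^2m)$, plus the time to find the nearest facility of an inserted client. For $h=3$, the total is $O(m)$.*

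**Some Relevant Prior Work.** In general metrics, Bhattacharya et al. (2022) maintain a constant approximation with $\tilde O(m)$ update time and $O(\log m)$ recourse, both amortized. Corollary 1.2 improves both bounds, with a different constant in the ratio. Guo et al. (2020) obtain ratio $1+\sqrt2+\epsilon$ with logarithmic amortized recourse under insertions only. Given nearest facilities, they also obtain a fully dynamic $O(\log m)$-approximation in expectation, with polylogarithmic amortized time against an oblivious adversary.

Bhattacharya et al. (2024) study uniform costs in $\mathbb R^d$, in the different model where facilities open at the current clients. They obtain ratio $O(c)$ with $\mathrm{poly}(d)\,n^{1/c+o(1)}$ amortized time and constant amortized facility recourse.

Worst-case bounds are known for facility location in doubling metrics (Goranci et al., 2018), and for $k$-median with polylogarithmic center recourse (Fan, 2026). Closest to our method, Paul & Solomon (2026) maintain an $O(\log n)$-approximate weighted set cover with constant worst-case recourse and fast worst-case updates. Their recourse counts sets, and their fast algorithm moves $O(\log n)$ elements per update.

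### 1.1. Our Technical Contributions

Bhattacharya et al. (2026) maintain a relaxed greedy solution with $O(\log m)$ levels. The error of their geometric oracles enters the dual-fitting argument twice, which turns the oracle exponent $1/\gamma^2$ into $1/\gamma$. Their recourse analysis charges each client once per level. We keep their levels, their satellites, and their use of several clusters at one facility, but we do not maintain a greedy solution.

Instead, we place each client by an online rule that moves nobody else. A facility becomes available at a given scale once enough nearby clients have failed to connect at that scale. This principle comes from online facility location (Anagnostopoulos et al., 2004; Fotakis, 2008).

We detect such concentrations of clients with *majority covers*, in which one cell contains most of the clients in a ball. Sparse covers (Awerbuch & Peleg, 1990) require a cell to contain the whole ball. The weaker requirement allows stretch $\lambda$ with overlap $\mathrm{poly}(d)\,m^{O(1/\lambda^2)}$, and our analysis loses the factor $\lambda$ only once.

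After each update we perform two *repairs*, each of which removes one client and places it again. We always repair the highest level that needs it, and a depleted cluster keeps the priority of the level at which it was paid for. These two principles, and the analysis of all levels above a cutoff together, also appear in Paul & Solomon (2026). For set cover, one can afford a loss of $O(\mathrm{OPT})$ at each of logarithmically many levels. Here the sum over all levels must be $O(\mathrm{OPT})$, and every client movement counts.

Our main argument looks back, for each $k$, to the last moment when no level at or above $k$ needed repair. Suppose these levels held $a$ clients then. We show that at most $1.08a$ repairs can have been performed on them since. There are two repairs per update, so the adversary has had time to delete only slightly more than half of those clients. We then combine the survivors, taken at different moments for different $k$, into one lower bound on the current optimum.

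## 2. Our Dynamic Algorithm

Let $B(i,r)$ be the closed ball of radius $r$ around $i$. *Levels* are the integers in $[0,U]$, where $U=\lceil\log_2\Delta\rceil$. The algorithm has a stretch parameter $\lambda\ge2$ and three absolute constants:
$$\alpha=2^{11},\qquad \epsilon=2^{-20},\qquad g=30.$$

Each time we place a client, we create a new *copy* of it. The copy is *alive* until it is removed, either because the client is deleted or because the client is about to be placed again. A copy $x$ has a level $\ell(x)$ and a facility $\sigma(x)$, and neither ever changes. Let $n_k$ be the number of alive copies of level $k$. A facility is open exactly when it serves an alive copy.

An *event* $e$ is the placement or removal of a copy, and $\ell(e)$ is the level of that copy. The *age* of an alive copy $x$ is
$$\mathrm{age}(x)=\sum_{\substack{e\text{ after the placement of }x\\ \ell(e)\le \ell(x)}}(3/4)^{\ell(x)-\ell(e)}.$$

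Every alive copy belongs to one *cluster*. A cluster $C$ has a center in $F$, a level $\ell(C)$, an integer *quota* $q(C)\ge1$, and a set of copies called its *founders*. All four are fixed when $C$ is created. The center serves every copy in $C$. The copies in $C$ of level $\ell(C)$ are its *members*, and the others are its *satellites*. There are two types of cluster.

1. A *direct* cluster has its initial members as founders.
2. A *pooled* cluster starts empty. Its founders have level $\ell(C)+1$ and belong to other clusters.

A cluster is *sponsored* if it is pooled and one of its founders is still alive. Once a cluster is unsponsored, it stays so.

### 2.1. Invariants and Intuition

A copy of level $k$ should be thought of as having a budget of $O(\lambda2^k)$. The first three invariants always hold. They say that this budget pays for the connection, that founders pay for the center, and that satellites are few.

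**Invariant 2.1.** Every copy $x$ satisfies $\mathrm{dist}(x,\sigma(x))\le5\lambda2^{\ell(x)}$.

**Invariant 2.2.** The center of a cluster $C$ costs at most $\lambda2^{\ell(C)}q(C)$. The cluster has at least $q(C)$ founders, all of which were alive at its creation. Each copy is a founder of at most one cluster of each type.

**Invariant 2.3.** Every satellite of $C$ has level at least $\ell(C)+g$. For each $k$, at most $q(C)2^{\ell(C)-k}$ satellites of $C$ have level $k$.

The last two invariants are *soft*. They may fail, even at the end of an update, and repairs work toward restoring them. The first says that the decisions at a level are recent. The second says that a cluster whose sponsors have left is still well used.

**Invariant 2.4 (soft, for level $k$).** Every alive copy of level $k$ has age at most $\alpha n_k$.

**Invariant 2.5 (soft, for level $k$).** Every nonempty unsponsored cluster $C$ of level $k$ has at least $\epsilon q(C)$ members.

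A level is *dirty* if it violates a soft invariant. Section A proves the following guarantee, which holds even when dirty levels remain.

**Theorem 2.6.** *At the end of every update, the maintained solution costs at most $O(\lambda)\cdot\mathrm{conn}^\star+O(\log\lambda)\cdot\mathrm{open}^\star$, where $\mathrm{conn}^\star$ and $\mathrm{open}^\star$ are the connection and opening costs of an optimal solution. The hidden constants are absolute.*

### 2.2. Two Data Structures

The two lemmas in this section are proved in Section C.

**Majority Covers.** A *$(\lambda,\mu)$-cover at radius $r$* is a family of subsets of the space, called *cells*. Each cell has an *anchor* in $F$, and the following properties hold.

- (C1) Every point of a cell is within distance $\lambda r$ of its anchor.
- (C2) Every point lies in at most $\mu$ cells.
- (C3) Every facility $i$ has a nonempty list of cells whose anchors cost at most $f_i$, such that each point of $B(i,r)$ lies in at least $3/4$ of the cells on the list.

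By (C3), any two points of $B(i,r)$ lie together in at least half of the cells on the list of $i$. We let $N\ge2$ bound the number of cells, and $\tau\ge\mu$ bound the time to enumerate the cells containing a given point.

**Lemma 2.7.** *For every constant $\lambda\ge27$ and every $r>0$, a randomized algorithm running in $\mathrm{poly}(d)\,m^{1+o(1)}$ time produces, with high probability, a $(\lambda,\mu)$-cover at radius $r$ in $\mathbb R^d$. It satisfies $N\le\mathrm{poly}(d)\,m\log m$ and $\mu,\tau\le\mathrm{poly}(d)\,m^{O(1/\lambda^2)}$.*

**Pools.** A *pool* is specified by a cover and an integer threshold $\kappa\ge1$. It stores copies under insertions and deletions, and it may do two things during an insertion.

- It may *declare a group*. This is a set of at least $\kappa$ stored copies that lie in one cell and belong to no earlier group. The pool reports the size of the group and one representative.
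- It may *mark* some copies of declared groups. A marked copy stays marked and has a pointer to its group.

When a copy is deleted, the pool reports its group, if it has one.

**Lemma 2.8.** *There is a deterministic pool in which, after every operation, each cell contains at most $4\kappa$ unmarked stored copies. Each operation declares at most one group, marks $O(\mu\log N)$ copies, and takes $O(\mu^2\log^2N)$ time.*

### 2.3. Handling an Update

**Basic Data Structures.** During preprocessing we build a cover at radius $2^k$ for each level $k$, and call its cells *$k$-cells*. For a point $x$, let $c_k(x)$ be the cheapest anchor of a $k$-cell containing $x$, and let $p_k(x)$ be its opening cost. If there is no such cell, set $p_k(x)=\infty$. By (C3),
$$x\in B(i,2^k)\quad\Longrightarrow\quad p_k(x)\le f_i. \tag{1}$$
For each level $k$ and each power of two $\kappa\in[2,2\Delta]$, we keep a pool $\mathrm{Pool}(k,\kappa)$ on the $k$-cells. It stores only copies of level $k+1$.

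**Insertions and deletions.** When a client $j$ is inserted, we call PLACE$(j)$. When it is deleted, we *remove* its copy, which means deleting the copy from its cluster and from its pool. In either case we then call REPAIR twice.

**Algorithm 1: PLACE$(j)$**

1. Create a copy $x$ of $j$. Find the smallest level $k$ at which one of the following rules applies, set $\ell(x)=k$, and execute one applicable rule.
   - **(R1)** If $p_k(x)\le\lambda2^k$, create a direct cluster with center $c_k(x)$, level $k$, quota $1$ and member $x$.
   - **(R2)** If $x$ shares a $k$-cell with an alive marked copy $y$ of level $k+1$, make $x$ a member of the pooled cluster founded by the group of $y$.
   - **(R3)** If $x$ shares a $k$-cell with an alive copy $y$ of level at most $k-g$, make $x$ a satellite of the cluster $C$ containing $y$. If $C$ now has at least $q(C)2^{\ell(C)-k}$ satellites of level $k$, *split them off*. They become the members of a new direct cluster with the same center, level $k$, and quota equal to their number.
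2. If $k\ge1$ and $p_{k-1}(x)<\infty$, insert $x$ into $\mathrm{Pool}(k-1,\kappa)$, where $\kappa$ is the least power of two that is at least $p_{k-1}(x)/(\lambda2^{k-1})$.
3. If the pool declares a group with representative $y'$, create a pooled cluster with center $c_{k-1}(y')$, level $k-1$, quota $\kappa$, and this group as its founders.

By (1), rule (R1) always applies at level $U$, so $k$ exists. In line 2 we have $\kappa\ge2$, because (R1) failed at level $k-1$. A split does not change the facility of any client.

**Algorithm 2: REPAIR**

1. If no level is dirty, return. Otherwise let $k$ be the highest dirty level. We say that the repair *acts at level $k$*.
2. If level $k$ violates Invariant 2.4, let $x$ be its oldest alive copy. This is an *age repair*.
3. Otherwise take a cluster of level $k$ that violates Invariant 2.5, and let $x$ be a copy of lowest level in it. This is a *cluster repair*.
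4. Remove $x$ and call PLACE on its client.

**Observation 2.9.** *Invariants 2.1–2.3 hold after every placement and removal.*

*Proof.* Two points of a $k$-cell are at distance at most $2\lambda2^k$. Hence the founders of a pooled cluster of level $k$ are within $3\lambda2^k$ of its center. By induction, the three rules give connection distances at most $\lambda2^k$, $5\lambda2^k$, and $2\lambda2^k+5\lambda2^{k-g}$, respectively. This proves Invariant 2.1.

The cost bound in Invariant 2.2 is immediate for (R1) and for pooled clusters. A cluster $C'$ split off from $C$ satisfies $2^{\ell(C')}q(C')\ge2^{\ell(C)}q(C)$, so it inherits the bound. Groups are disjoint, and a member never becomes a satellite, so no copy founds two clusters of the same type. Rule (R3) enforces Invariant 2.3. ∎

The next observation is immediate from the rules.

**Observation 2.10.** *After its creation, a cluster can gain a member only while it is sponsored. It can gain a satellite of level $k$ only while it contains a copy of level at most $k-g$.*

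### 2.4. Analysis: Proof of Theorem 1.1

The insertion or deletion itself reassigns nobody and opens or closes at most one facility. Each repair reassigns at most one client, closes at most one facility, and opens at most one. This gives the recourse bounds. Section B proves the time bound.

**Lemma 2.11.** *Given the covers, initialization takes $O(U^2N)$ time and every update takes $O(U\tau+\mu^2\log^2N)$ time.*

Choose $\lambda=\gamma/c_0$, where the absolute constant $c_0$ makes the ratio in Theorem 2.6 at most $\gamma$. By Lemma 2.7, all $U+1=O(\log m)$ covers are valid with high probability. Their validity does not depend on the clients, and the rest of the algorithm is deterministic. Theorem 1.1 follows.

The rest of this section proves the main ingredient of Theorem 2.6. A *step* is the placement of an inserted client, the removal of a deleted client, or one call to REPAIR. A *moment* is a point in time between steps, so at any moment each client has exactly one alive copy. A moment is *$k$-clean* if no level at or above $k$ is dirty. The initial moment is $k$-clean for every $k$.

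**Lemma 2.12.** *Let $t$ be the end of an update, and let $s\le t$ be the last $k$-clean moment. Let $a$ be the number of alive copies of level at least $k$ at $s$. Then at most $0.6a$ clients are inserted or deleted between $s$ and $t$, and at most $7a$ events occur.*

We first prove two claims. They hold for any sequence of steps, however many repairs follow each update. In both, $s$ is a $k$-clean moment, $t\ge s$ is any moment, $a$ is as above, and $E$ is the number of events between $s$ and $t$.

Consider the clusters of level at least $k$ that are nonempty at some time in $[s,t]$. Call such a cluster *young* if it is sponsored at $s$ or is created after $s$, and *old* otherwise.

**Claim 2.13.** *The quotas of the young clusters sum to at most $(\alpha+3)(a+E)$. The quotas of the old clusters sum to at most $a/\epsilon$.*

*Proof.* Suppose a cluster of level $l\ge k$ is sponsored at $s$. Let $x$ be the oldest copy of level $l+1$ alive at $s$. The cluster has an alive founder, so it was created no earlier than the placement of $x$. Each of its founders is therefore either alive at $s$, or was removed after the placement of $x$ and contributed $1$ to $\mathrm{age}(x)$.

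By Invariant 2.4, there are at most $(\alpha+1)n_{l+1}$ such copies, with $n_{l+1}$ evaluated at $s$. Pooled clusters have disjoint sets of founders. Summing over $l$, the clusters sponsored at $s$ have total quota at most $(\alpha+1)a$.

The founders of the clusters created after $s$ have level at least $k$, and are alive at $s$ or placed later. There are at most $a+E$ such copies, and each founds at most two clusters. This proves the first bound.

By Observation 2.10, an empty unsponsored cluster stays empty. So every old cluster $C$ is nonempty at $s$, and Invariant 2.5 gives it at least $\epsilon q(C)$ members at that moment. This proves the second bound. ∎

**Claim 2.14.** *At most $a+(a+E)/100$ repairs between $s$ and $t$ act at levels at least $k$.*

*Proof.* These repairs remove distinct copies of level at least $k$. At most $a$ of those copies were alive at $s$. We bound the number of the others in three parts.

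*Age repairs.* Fix a level $l\ge k$. List the copies of level $l$ that are placed after $s$ and removed by age repairs before $t$. Let $x$ be the first of them to be removed. Just before its removal, $\mathrm{age}(x)>\alpha n_l$. Strike from the list all copies alive at that time, including $x$. There are at most $n_l<\mathrm{age}(x)/\alpha$ of them, and every remaining listed copy is placed later.

Repeat this until the list is empty. The chosen copies $x$ have disjoint lifetimes. Hence the original list has length at most $\alpha^{-1}\sum_e(3/4)^{l-\ell(e)}$, where the sum is over events between $s$ and $t$ with $\ell(e)\le l$. Summing over $l$ gives at most $4E/\alpha$.

*Members removed by cluster repairs.* Old clusters gain no members after $s$, so only young clusters contribute. At the first cluster repair on $C$, the cluster is unsponsored and has fewer than $\epsilon q(C)$ members. It never gains another. By Claim 2.13, this part is at most $\epsilon(\alpha+3)(a+E)$.

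*Satellites removed by cluster repairs.* Consider the first cluster repair that removes a satellite of level $l$ from $C$. At that time $C$ is unsponsored and contains no copy of level below $l$. By Observation 2.10, every copy that joins $C$ afterward has level at least $l+g$.

By Invariant 2.3, cluster repairs thus remove at most $q(C)2^{\ell(C)-l}$ satellites of level $l$ from $C$ in total. Summing over $l\ge\ell(C)+g$ gives at most $2^{1-g}q(C)$. By Claim 2.13, this part is at most $2^{1-g}(\alpha+3+1/\epsilon)(a+E)$.

With our constants, each of the three parts is at most $0.002(a+E)$. ∎

**Proof of Lemma 2.12.** The case $s=t$ is trivial, so assume $s<t$. Let $u$ be the number of insertion and deletion steps between $s$ and $t$. For the analysis only, append one more repair at $t$.

No moment in $(s,t]$ is $k$-clean. Hence the $2u$ repairs following these $u$ steps, and the appended repair, all act at levels at least $k$.

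The extended interval contains $u$ complete updates, at most two repairs left over from the preceding update, and the appended repair. Its number of events therefore satisfies $E\le5u+6\le6(2u+1)$. Claim 2.14 gives
$$2u+1\le1.01a+0.06(2u+1).$$
Thus $2u+1\le1.08a$, which implies $u\le0.6a$ and $E\le7a$. ∎

## 3. Discussion and Open Problems

Non-uniform facility location can be maintained with two reassignments per update, and with a time exponent of the same order as hashing-based nearest neighbor search. We did not optimize the absolute constants, and the resulting threshold on $\gamma$ is very large. Obtaining a small ratio with the same type of guarantees remains open. It is also open whether one reassignment per update suffices, since Proposition D.1 excludes only rates below one.

## A. Analysis of Approximation Ratio: Proof of Theorem 2.6

We begin with a packing bound that holds whether or not any level is dirty.

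**Lemma A.1.** *At any moment, for every facility $i$ and level $k$, the ball $B(i,2^k)$ contains at most $36f_i/(\lambda2^k)$ alive copies of level $k+1$.*

*Proof.* Let $A$ be the set of these copies. Assume it is nonempty, and let $x$ be the one placed last. By (1), each copy in $A$ is stored in some $\mathrm{Pool}(k,\kappa)$ with $\kappa<2f_i/(\lambda2^k)$. Let $A_\kappa$ be the part of $A$ stored in that pool.

Each copy in $A_\kappa\setminus\{x\}$ lies together with $x$ in at least half of the $k$-cells on the list of $i$. By averaging, some $k$-cell contains $x$ and at least half of $A_\kappa\setminus\{x\}$. These copies were alive when $x$ was placed. None of them was marked then, because (R2) failed at level $k$.

Lemma 2.8 now gives $|A_\kappa|\le8\kappa+1\le9\kappa$. The relevant powers of two sum to at most $4f_i/(\lambda2^k)$. ∎

Summing over levels gives the following.

**Corollary A.2.** *At any moment and for every $k\ge1$, the ball $B(i,2^{k-1})$ contains at most $144f_i/(\lambda2^k)$ alive copies of level at least $k$.*

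Applying this bound separately at every level would lose a factor $U$. To avoid the loss, set $G=34+\lceil\log_2\lambda\rceil$, so that
$$G\ge g+1,\qquad 2^G\ge11\lambda,\qquad 36\alpha(2/3)^G\le1/10.$$
Call an alive copy $x$ of level $k+1$ *stale* if some facility $i$ within distance $2^k$ of $x$ serves an alive copy of level at most $k-G$. We call $i$ a *witness* for $x$. Copies of level $0$ are never stale.

**Lemma A.3.** *If level $k+1$ satisfies Invariant 2.4, then at most $n_{k+1}/10$ of its copies are stale.*

*Proof.* Let $x$ be a stale copy of level $k+1$ with witness $i$. Rule (R3) failed for $x$ at level $k$. By (C3), no copy of level at most $k-g$ was alive in $B(i,2^k)$ at that time. Therefore:

$(\ast)$ Any copy of level at most $k-g$ in $B(i,2^k)$ that is alive after the placement of $x$ was placed after $x$.

Let $y_0$ be an alive copy of level at most $k-G$ served by $i$. As long as $y_r$ was placed by (R3), let $y_{r+1}$ be the copy used in that rule. Levels decrease along this sequence, so it ends at a copy $y$ of some level $l\le k-G$ that was placed by (R1) or (R2).

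All these copies have facility $i$, so they lie in $B(i,2^k)$ by Invariant 2.1. Moreover, $y_{r+1}$ was alive when $y_r$ was placed. Applying $(\ast)$ repeatedly shows that $y$ was placed after $x$.

If $y$ had used (R1), then (1) would give $p_k(x)\le f_i\le\lambda2^l\le\lambda2^k$. Rule (R1) would then have applied to $x$ at level $k$, which is impossible. So $y$ used (R2), through a marked copy $z$ of a group $Y$ whose cluster has center $i$ and level $l$.

The copies of $Y$ have level $l+1\le k-g$ and lie within $3\lambda2^l\le2^k$ of $i$. Since $z$ was alive when $y$ was placed, $(\ast)$ shows that $z$ was placed after $x$. Hence $Y$ was declared after $x$ was placed. All its copies were alive at the declaration, so by $(\ast)$ they were all placed after $x$.

By Invariant 2.2, $|Y|\ge f_i/(\lambda2^l)$. The placements of the copies of $Y$ therefore contribute at least
$$\left(\frac34\right)^{k-l}\frac{f_i}{\lambda2^l}\ \ge\ \left(\frac32\right)^{G}\frac{f_i}{\lambda2^k}$$
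to the age of $x$. They contribute the same amount to the age of the oldest alive copy of level $k+1$.

Let $I$ be the set of witnesses of stale copies of level $k+1$, and choose one such group for each $i\in I$. These groups found clusters with different centers, so they are disjoint. Invariant 2.4 gives
$$(3/2)^G\sum_{i\in I}\frac{f_i}{\lambda2^k}\le\alpha n_{k+1}.$$
By Lemma A.1, each $i\in I$ is a witness for at most $36f_i/(\lambda2^k)$ copies of level $k+1$. The number of stale copies is thus at most $36\alpha(2/3)^Gn_{k+1}\le n_{k+1}/10$. ∎

**The Survivors.** Fix the end $t$ of an update. For each level $k$, let $s_k\le t$ be the last $k$-clean moment, and let $a_k$ be the number of alive copies of level at least $k$ at $s_k$. Note that $s_0\le s_1\le\dots\le s_U\le t$.

Let $S_k$ be the set of clients that are present at both $s_k$ and $t$, and whose copy at $s_k$ has level at least $k$ and is not stale at that moment. Lemmas 2.12 and A.3 give
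$$|S_k|\ge a_k-0.6a_k-0.1a_k=0.3a_k. \tag{2}$$

**Lemma A.4.** *The solution at $t$ costs $O(\lambda)\sum_k2^ka_k$.*

*Proof.* By Lemma 2.12, at most $7a_k$ events occur between $s_k$ and $t$. So $n_k\le8a_k$ at $t$, and Invariant 2.1 bounds the connection cost by $40\lambda\sum_k2^ka_k$.

By Claim 2.13 with $s=s_k$, the clusters of level $k$ that are nonempty at $t$ have total quota $O(a_k)$. Every open facility is the center of a nonempty cluster. Invariant 2.2 therefore bounds the opening cost by $O(\lambda)\sum_k2^ka_k$. ∎

**Lemma A.5.** *For an optimal solution at $t$,*
$$\sum_k2^k|S_k|\le8\,\mathrm{conn}^\star+\frac{144(G+2)}{\lambda}\,\mathrm{open}^\star.$$

*Proof.* Fix a facility $i$ of the optimal solution, and let $D_i$ be the set of clients it serves there. For each $j\in D_i$, the levels $k$ with $2^k\le4\,\mathrm{dist}(i,j)$ contribute at most $8\,\mathrm{dist}(i,j)$ to the left-hand side. It remains to bound $\sum_k2^k|A_k|$, where
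$$A_k=\{j\in S_k\cap D_i:\ \mathrm{dist}(i,j)<2^{k-2}\}.$$
Client–facility distances are at least $1$, so $A_k$ is empty for $k\le2$. Corollary A.2, applied at $s_k$, gives
$$2^k|A_k|\le144f_i/\lambda\qquad\text{for every }k. \tag{3}$$

Assume that some $A_k$ is nonempty. Let $k_1$ be the largest such index, fix $j_1\in A_{k_1}$, and set $k_2=k_1-G$. Consider any $j\in A_k$ with $k\le k_2$. This client is present at $s_k$ and at $t$, and hence also at $s_{k_1}$.

We claim that the copy of $j$ at $s_{k_1}$ has level at least $k_2$. Suppose instead that its level is at most $k_2-1=(k_1-1)-G$. By Invariant 2.1, the distance from its facility to $j_1$ is at most
$$5\lambda2^{k_2-1}+2^{k_2-2}+2^{k_1-2}\le2^{k_1-1},$$
where we used $2^G\ge11\lambda$. The copy of $j_1$ at $s_{k_1}$ has level at least $k_1$, so it is stale. This contradicts $j_1\in S_{k_1}$.

All these clients $j$ lie in $B(i,2^{k_2-1})$. If there are any, then $k_2\ge3$, and Corollary A.2 at the single moment $s_{k_1}$ gives
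$$\Big|\bigcup_{k\le k_2}A_k\Big|\le\frac{144f_i}{\lambda2^{k_2}}.$$
Thus $\sum_{k\le k_2}2^k|A_k|\le288f_i/\lambda$. By (3), the $G$ levels in $(k_2,k_1]$ contribute at most $144Gf_i/\lambda$. Summing over $i$ proves the lemma. ∎

Since $G=O(\log\lambda)$, Theorem 2.6 follows from (2) and Lemmas A.4 and A.5.

## B. Bounding the Worst-Case Update Time: Proof of Lemma 2.11

There are $O(U^2)$ pools, and each is initialized in $O(N)$ time. An update causes at most five events, so it suffices to bound the work per event and the time to select a repair.

**The subroutine PLACE.** We enumerate the cells containing the client at all levels in $O(U\tau)$ time. This also gives all values $p_k$ and $c_k$.

Each $k$-cell has two doubly linked lists: one of its alive copies of level at most $k-g$, and one of its alive marked copies of level $k+1$. Copies keep pointers to their list entries. Testing all the rules takes $O(U\mu)$ time, and so does adding a copy to its lists or deleting it from them. By Lemma 2.8, the pool operation and the list entries for newly marked copies take $O(\mu^2\log^2N)$ time.

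**Clusters.** A cluster keeps one list of copies per level, together with the list lengths. A copy points to the header of its list, and the header points to the cluster. Creating a cluster takes $O(U)$ time, and a split only transfers one header. Each client stores its facility explicitly, and each facility stores its number of clients. A split changes neither.

Each cluster also stores its total number of copies. A pooled cluster stores its number of alive founders, which is maintained from the reports of the pool. So Invariant 2.5 can be tested for a cluster in constant time. An event affects $O(1)$ clusters, which lets us maintain a list of the violating clusters at each level. Empty unsponsored clusters are discarded.

**The subroutine REPAIR.** Each level $k$ keeps $n_k$, a list of its alive copies in order of placement, and a clock. An event $e$ advances the clock of each level $k\ge\ell(e)$ by $(3/4)^{k-\ell(e)}$. A copy records its level's clock just after its placement, so its age is the difference of two clock values. Updating the clocks, finding the highest dirty level, and choosing the copy to remove all take $O(U)$ time. ∎

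## C. Missing Proofs from Section 2.2

### C.1. Majority Covers: Proof of Lemma 2.7

The construction uses random projections followed by coverings with balls, as in Andoni & Indyk (2006). In each trial a facility gets one bucket and a client gets many, as in near-linear-space neighbor search (Panigrahy, 2006; Kapralov, 2015; Andoni et al., 2017). A union bound over a net makes the guarantee hold at all points. This is a standard way to handle adaptivity; see, for example, Bateni et al. (2024).

Scale so that $r=1$, and set
$$\beta=\lambda/9\ge3,\qquad \eta=4/\beta^2,\qquad b=\lceil\sqrt{\ln m}\,\rceil,\qquad h=\lceil2\ln(100m)/b\rceil=O(b).$$
We may assume that $m$ exceeds a sufficiently large constant depending on $\lambda$ and on the desired exponent of the failure probability. For smaller $m$, the balls $B(i,1)$ form a cover of constant size.

**Claim C.1.** *With probability $1-m^{-\omega(1)}$, we can construct in $m^{o(1)}$ time a set $\Lambda=\Lambda_0+4\mathbb Z^b$ with $|\Lambda_0|=m^{o(1)}$ and the following properties. Every unit ball in $\mathbb R^b$ meets $\Lambda$, and every ball of radius $1+\eta$ contains at most $M=132\,b^3e^{\eta b}$ points of $\Lambda$.*

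*Proof.* Let $V$ be the volume of a ball of radius $1-1/b$. Take $\Lambda_0$ to consist of $\lceil b^34^b/V\rceil=b^{O(b)}=m^{o(1)}$ independent uniform points of $[0,4)^b$. The number of points of $\Lambda$ in a fixed ball of radius less than $2$ is binomially distributed.

A ball of radius $1-1/b$ is empty with probability at most $e^{-b^3}$. For a ball of radius $1+\eta+1/b<2$, the expected number of points is at most
$$2b^3\left(\frac{1+\eta+1/b}{1-1/b}\right)^b\le22\,b^3e^{\eta b}=M/6.$$
By a Chernoff bound, the number exceeds $M$ with probability at most $2^{-M}\le e^{-b^3}$.

Apply both estimates at the $(4b^2)^b$ points of the grid $b^{-2}\mathbb Z^b$ modulo $4\mathbb Z^b$. The total failure probability is at most $2(4b^2)^be^{-b^3}=m^{-\omega(1)}$. Every point of $\mathbb R^b$ is within $1/b$ of the grid, so the claim follows. ∎

Fix such a set $\Lambda$. Given $y\in\mathbb R^b$, we can find by rounding the translate of each point of $\Lambda_0$ that is nearest to $y$. In $m^{o(1)}$ time, this gives the point of $\Lambda$ nearest to $y$ and all points of $\Lambda$ within $1+\eta$ of $y$. Ties between nearest points $z$ are broken by the lexicographic order of $y-z$.

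**One Trial.** For $a=1,\dots,h$, independently sample a $b\times d$ matrix $W_a$ with independent $\mathcal N(0,1/(b\beta^2))$ entries, and a uniform shift $u_a\in[0,4)^b$. Put $\phi_a(x)=W_ax+u_a$. The *signature* of a facility $i$ is $(z_1(i),\dots,z_h(i))$, where $z_a(i)$ is the point of $\Lambda$ nearest to $\phi_a(i)$.

For each signature $z=(z_1,\dots,z_h)$ that occurs, let $i_z$ be the cheapest facility with that signature. Create a cell with anchor $i_z$, defined by
$$P_z=\{x\in B(i_z,\lambda):\ \|\phi_a(x)-z_a\|\le1+\eta\text{ for all }a\}.$$

For a facility $i$ and a vector $v$ with $\|v\|\le1$, call the trial *good for $(i,v)$* if the following conditions hold.

1. Every facility with the same signature as $i$ is within $8\beta$ of $i$.
2. Every $W_a$ has operator norm at most $10\sqrt{hd}/\beta$.
3. For every $a$, we have $\|\phi_a(i+v)-z_a(i)\|\le1+\eta/2$.

**Claim C.2.** *A trial is good for a fixed pair $(i,v)$ with probability at least $0.9$.*

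*Proof.* We use the standard bound $(\theta e^{1-\theta})^{\nu/2}$ on the probability that a $\chi^2_\nu$ variable is below $\theta\nu$ (for $\theta<1$) or above $\theta\nu$ (for $\theta>1$).

Suppose $\mathrm{dist}(i,i')>8\beta$. If $i$ and $i'$ have the same signature, then $\sum_a\|W_a(i-i')\|^2\le4h$. This sum is distributed as $\|i-i'\|^2\chi^2_{bh}/(b\beta^2)$. The event thus requires $\chi^2_{bh}\le bh/16$, which has probability at most $e^{-bh/2}\le1/(100m)$. So condition 1 fails with probability at most $0.01$.

The squared Frobenius norms of the matrices have expected sum $hd/\beta^2$. By Markov's inequality, condition 2 fails with probability at most $0.01$.

For condition 3, fix $a$ and let $y=\phi_a(i)-z_a(i)$, so that $\|y\|\le1$. The vector $y$ depends only on $\phi_a(i)$ modulo $4\mathbb Z^b$. This residue is uniform conditional on $W_a$, so $y$ is independent of $W_a$. Conditional on $y$, the inner product $\langle y,W_av\rangle$ is therefore a centered Gaussian of variance at most $1/(b\beta^2)$. It exceeds $1/\beta^2$ with probability at most $e^{-b/(2\beta^2)}$.

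Also, $\|W_av\|^2>2/\beta^2$ with probability at most $(2/e)^{b/2}$. Outside these two events,
$$\|y+W_av\|^2\le1+4/\beta^2\le(1+\eta/2)^2.$$
A union bound over the $h=O(b)$ values of $a$ shows that condition 3 fails with probability $o(1)$ as $m\to\infty$. ∎

**The Cover.** Take all cells from $T$ independent trials. The list of a facility consists of the cell of its signature in each trial. Property (C1) and the condition on anchor costs in (C3) hold by construction.

Let $\delta=1/(5\beta\sqrt{hd})$, and fix a $\delta$-net of the unit ball in $\mathbb R^d$ with at most $(3/\delta)^d$ points. The net is used only in the analysis. For a facility $i$ and a net point $v$, Hoeffding's inequality shows that fewer than $3T/4$ trials are good with probability at most $e^{-0.045T}$. Hence some $T=O(d\log(1/\delta)+\log m)$ ensures that, with high probability, every such pair has at least $3T/4$ good trials.

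Now let $x\in B(i,1)$, and choose a net point $v$ within $\delta$ of $x-i$. In a trial that is good for $(i,v)$, every $a$ satisfies
$$\|\phi_a(x)-z_a(i)\|\le1+\eta/2+10\delta\sqrt{hd}/\beta=1+\eta.$$
The distance from $x$ to the anchor is at most $8\beta+1\le\lambda$. So $x$ lies in the cell of $i$ in that trial, which proves (C3).

In one trial, any point $x$ satisfies the $h$ distance constraints for at most $M^h$ tuples in $\Lambda^h$. Moreover,
$$\ln M^h=h\big(\eta b+O(\log b)\big)=(2\eta+o(1))\ln m.$$
Thus (C2) holds with $\mu=TM^h=\mathrm{poly}(d)\,m^{O(1/\lambda^2)}$.

To enumerate the cells containing $x$, we enumerate these tuples, look each one up in a search tree of signatures, and check the distance to its anchor. This gives the bound on $\tau$. Finally, there are at most $Tm$ cells, and all signatures can be computed and stored in $\mathrm{poly}(d)\,m^{1+o(1)}$ time. ∎

### C.2. Pools: Proof of Lemma 2.8

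Let $H_j$ denote the $j$th harmonic number, and set $Z=\lceil\mu(H_N+1)\rceil$. Each cell keeps a doubly linked list of its unmarked copies in insertion order, and a heap stores the lengths of these lists. Inserting, deleting or marking one copy takes $O(\mu\log N)$ time.

**Small thresholds.** Suppose $\kappa<Z$. If an insertion brings some list to length $\kappa$, we declare the copies on one such list a group and mark them all. The group contains the new copy, so all lists again have length less than $\kappa$.

**Large thresholds.** Suppose $\kappa\ge Z$. We divide the insertions into rounds of $L=\lfloor\kappa/Z\rfloor\ge\kappa/(2Z)$ insertions each. At the end of a round we take a longest list. If it has at least $\kappa$ copies, we declare them a group, called the *pending* group. During each insertion of the next round, we mark $4Z$ of its remaining unmarked copies, or all of them if fewer remain.

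The pending group is recorded by its cell and its declaration time. Its unmarked copies form a prefix of that cell's list, and membership can be tested in $O(\mu)$ time. This gives the stated bounds per operation.

Call a stored copy *free* if it belongs to no group. We show by induction over the rounds that each cell has at most $2\kappa$ free copies. This implies that a group has at most $2\kappa\le4ZL$ copies, so its marking finishes before the next declaration. In particular, the lists contain only free copies whenever we choose a longest one.

We use the argument of Dietz & Sleator (1987). Define the *excess* of a cell as the amount by which its number of free copies exceeds $\kappa$, or zero if it does not. Pad with empty cells so that there are exactly $N$. During a round, the increases in excess total at most $w=L\mu$, and deletions cause no increase. At the end of the round, the largest excess becomes zero.

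Let $\Sigma_j$ be the sum of the $j$ largest excesses at the start of a round. We claim that
$$\Sigma_j\le jw(1+H_N-H_j)\qquad\text{for }1\le j\le N.$$
This holds initially. Let $\Sigma'_j$ denote the corresponding sums for the next round. For $j<N$, the excess that is set to zero is at least as large as each of the $j$ largest that remain. Therefore
$$\Sigma'_j\le\frac{j}{j+1}(\Sigma_{j+1}+w)\le jw(1+H_N-H_j).$$
For $j=N$, we have $\Sigma'_N=\Sigma'_{N-1}\le(N-1)w(1+1/N)\le Nw$. This proves the claim.

Taking $j=1$, no excess during a round exceeds $w(H_N+1)\le LZ\le\kappa$. So every cell has at most $2\kappa$ free copies, which completes the induction. Every other unmarked copy belongs to the pending group, which has at most $2\kappa$ copies. Each cell thus contains at most $4\kappa$ unmarked copies. ∎

## D. Missing Proofs from Section 1

**Proof of Corollary 1.2.** Theorem 2.6, Lemma 2.11 and the recourse bounds use only the triangle inequality and properties (C1)–(C3). So it suffices to construct covers.

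We use the following theorem of Awerbuch & Peleg (1990). Given an $m$-point metric, a radius $R$ and an integer $h\ge1$, one can deterministically compute in polynomial time a family of sets of diameter $O(hR)$ such that every ball of radius $R$ is contained in some set, and every point lies in $O(hm^{1/h})$ sets.

Apply this theorem to $F$ with $R=2r$, and keep at most $m$ of the sets, one for each ball. Let $\pi(x)$ be a nearest facility to $x$. For each set $S$, create the cell
$$\{x:\ \pi(x)\in S\text{ and }\mathrm{dist}(x,\pi(x))\le r\},$$
anchored at the cheapest facility of $S$. The list of $i$ consists of the single cell of a set containing $B(i,2r)\cap F$.

If $x\in B(i,r)$, then $\mathrm{dist}(x,\pi(x))\le r$ and $\pi(x)\in B(i,2r)$, so (C3) holds. We obtain $\lambda=O(h)$ and $\mu=O(hm^{1/h})$. Storing $\pi(x)$ when a client is inserted gives $\tau=O(\mu)$. Theorem 2.6 and Lemma 2.11 complete the proof. ∎

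**Proposition D.1.** *Let $p\ge1$ and $m\ge2$ be integers. An algorithm that makes at most $p-1$ reassignments in every $p$ consecutive updates has approximation ratio at least $m/(4p)$ against an adaptive adversary. This holds on the real line with $\Delta=m^2$.*

*Proof.* Place one *near* facility of cost $m^2$ at position $1$, and $m-1$ *far* facilities of cost $1$ at position $m$. Suppose that the ratio is less than $m/(4p)$, and let $X$ denote the current number of clients assigned to far facilities.

Insert $pm^2$ clients at position $0$. The optimum is at most $2pm^2$, and each client at a far facility pays $m$. Hence $X<m^2/2$.

Now perform $m^2-1$ blocks of $p$ deletions, always deleting a client at a far facility if there is one. If every deletion in a block removes such a client, then $X$ drops by at least one during the block. Otherwise $X$ is zero just before some deletion in the block, and is at most $p-1$ at its end. In both cases the block replaces $X$ by at most $\max\{X-1,p-1\}$.

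At the end, $p$ clients remain and $X\le p-1$. The near facility is therefore open, and the solution costs at least $m^2$. The optimum is at most $pm+1\le2pm$, so the ratio is at least $m/(2p)$, a contradiction. ∎
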